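\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf On the sparsest Schur complement approximations for three-by-three block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The preconditioner of Aslani, Salkuyeh and Beik for three-by-three block saddle point problems contains a symmetric positive definite matrix $S$ of order $m$. If $S$ is the exact Schur complement, GMRES terminates in two steps. We determine how many off-diagonal nonzeros the Cholesky factor of $S$ needs in the worst case, in exact arithmetic. Let $l$ be the order of the third block and $d=m-l$. For two-step termination the number is exactly $\binom m2-\binom l2$. For the $d$ eigenvalues that depend on $S$ to take at most $k$ values, it is exactly a Tur\'an number $t_k$, which lies between $d(d-k)/(2k)$ and $d^2/(2k)$. This many nonzeros give termination in $k+2$ steps, and no smaller number does when $3l\ge 2m$. With one nonzero fewer, there are ill-conditioned problems on which every $S$ has a right-hand side for which GMRES almost stagnates for $k$ steps. For each number of nonzeros we also find the smallest power to which the condition number can be reduced. The hard problems are dense in general, but they can be taken sparse for the condition number bounds and for diagonal $S$.

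\section{Introduction}

We are concerned with linear systems of the form
\begin{equation}\label{sys}
\mathcal B\mathbf x\equiv
\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b,
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD), $B\in\R^{m\times n}$ and $C\in\R^{l\times m}$ have full row rank, and $l\ge1$. Such systems occur in quadratic programming and in constrained least squares. They are commonly solved by GMRES with a block preconditioner based on the Schur complement $\Sigma=BA^{-1}B^T$.

Huang and Ma \cite{HM} analyzed a block diagonal preconditioner of this kind, and Xie and Li \cite{XL} gave three alternatives. Aslani, Salkuyeh and Beik \cite{ASB} introduced
\begin{equation}\label{prec}
\mathcal P=\begin{pmatrix}A&B^T&0\\0&S&-C^T\\0&C&0\end{pmatrix},
\end{equation}
with $S$ an SPD matrix. They proved that the associated stationary iteration converges if $2S\succ\Sigma$, and that GMRES terminates in two steps if $S=\Sigma$. Further preconditioners with minimal polynomials of degree two or three were found by Balani Bakrani et al.\ \cite{BBMH} and, recently, by Aslani, Najafi Kalyani and Salkuyeh \cite{ANS}. These termination results all use $\Sigma$ itself, which is usually dense. The experiments in \cite{ASB} use a diagonal $S$ instead, and many of them still take only two iterations. For one test problem this was traced in \cite{BBMH} to the choice of right-hand side. It is therefore natural to ask how sparse $S$ can be if fast convergence is required for all right-hand sides.

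The closest earlier work concerns constraint preconditioners, of which the trailing two-by-two block of \eqref{prec} is an instance. Keller, Gould and Wathen \cite{KGW} bounded the number of steps by the dimension of the null space of the constraints plus two. Dollar et al.\ \cite{DGSW} obtained smaller bounds when parts of the leading block are reproduced exactly. Optimal preconditioners with a prescribed sparsity pattern were studied numerically in \cite{GR}. We know of no earlier result that determines the number of nonzeros needed for a given number of steps.

To state our results, put $d=m-l$, let the columns of $Z\in\R^{m\times d}$ be a basis of $\mathrm{null}(C)$, and set
\[
M=Z^T\Sigma Z,\qquad T=Z^TSZ .
\]
We call the eigenvalues of $T^{-1}M$ the \emph{reduced eigenvalues}; all other eigenvalues of $\mathcal B\mathcal P^{-1}$ equal $1$. The ratio of the largest to the smallest reduced eigenvalue is denoted by $\kappa_S$. Let $e(S)$ be the number of off-diagonal nonzeros in the Cholesky factor of $S$ under the best ordering. Thus $e(S)=0$ for diagonal $S$, and a solve with $S$ takes $2e(S)+m$ multiplications and divisions. For $k\ge1$ define
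\[
t_k=\min\Big\{\sum_{i=1}^k\binom{d_i}{2}:\ d_i\in\mathbb Z_{\ge0},\ d_1+\dots+d_k=d\Big\}.
\]
This is Tur\'an's number of edges in $k$ disjoint cliques of nearly equal size. It satisfies $t_1=\binom d2$, $t_d=0$ and $d(d-k)/(2k)\le t_k\le d^2/(2k)$. We prove the following statements.
\begin{enumerate}
\item For every $C$, the least $e$ such that all $A,B$ admit an SPD matrix $S$ with $e(S)\le e$ and at most $k$ distinct reduced eigenvalues is $t_k$. Moreover, there is a problem on which every SPD $S$ with $e(S)<t_k$ leaves GMRES almost stagnant for $k$ steps, for a right-hand side depending on $S$ (Theorem \ref{upper} and Corollary \ref{stagcor}).
\item The least $e$ that guarantees termination in two steps for all $A,B,C$ is $\binom m2-\binom l2$. For $k+2$ steps it lies between $t_{k+1}$ and $t_k$, and it equals $t_k$ if $3l\ge2m$ (Theorem \ref{exact}).
\item For fixed $C$ and $t_1-t_r\le e<t_1-t_{r+1}$, the best $\kappa_S$ attainable with $e(S)\le e$ is of exact order $\kappa_I^{1/r}$ in the worst case. In particular, fewer than $\lfloor d^2/4\rfloor$ nonzeros do not improve on the order given by $S=I$ (Corollary \ref{condcor}).
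\end{enumerate}
The problems behind the lower bounds are ill-conditioned and in general dense. For the third statement, and for diagonal $S$ in the first, $A$ and $B$ can be chosen with $O(m)$ nonzeros (Theorem \ref{sparse}).

A count of parameters does not give these thresholds, because $S$ also has $m$ diagonal entries. Indeed, if $m\ge d(d+1)/2$ and $C$ is generic, diagonal matrices $S$ achieve $T=M$ for an open set of matrices $M$. Our main tool, Lemma \ref{weights}, shows that positive weights can nevertheless be left out of the count in the worst case, however many there are.

Section \ref{s2} describes the minimal polynomial for arbitrary $S$. Section \ref{s3} contains the constructions and Section \ref{s4} the lower bounds. Section \ref{s5} treats sparse problems, including two test problems of \cite{ASB}, and Section \ref{s6} concludes.

We write $X\preceq Y$ if $Y-X$ is symmetric positive semidefinite, $(X;Y)$ for vertical concatenation, and $\|\cdot\|$ for the 2-norm. For SPD matrices, $\kappa(X,Y)$ is the ratio of the extreme eigenvalues of $Y^{-1}X$, so that $\kappa_S=\kappa(M,T)$. A block unit triangular matrix has identity diagonal blocks. GMRES means full GMRES in exact arithmetic, with right preconditioning and zero initial guess. Its residual after $k$ steps minimizes $\|p(\mathcal H)\mathbf b\|$ over polynomials with $\deg p\le k$ and $p(0)=1$, where $\mathcal H=\mathcal B\mathcal P^{-1}$. Reordering the entries of $y$ changes neither $e(S)$ nor the reduced eigenvalues. Unless stated otherwise, we therefore assume $Z=(I_d;Z_2)$, and also $d\ge1$.

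\section{The preconditioned matrix and its minimal polynomial}\label{s2}

GMRES terminates within $j$ steps for every $\mathbf b$ if and only if the minimal polynomial $\mu_{\mathcal H}$ has degree at most $j$. The next lemma adapts the analysis of \cite{KGW} to \eqref{prec}.

\begin{lemma}\label{minpol}
Let $S$ be SPD and $d\ge0$. Suppose that there are $k$ distinct reduced eigenvalues, and let $d_0\ge0$ be the multiplicity of $1$ among them. Then the spectrum of $\mathcal H$ consists of $1$ and the reduced eigenvalues, and the following hold.
\begin{itemize}
\item[(a)] The degree of $\mu_{\mathcal H}$ is $k+1$ or $k+2$.
\item[(b)] If the degree is $k+1$, then $d_0\ge1$ and $\rank((\Sigma-S)Z)=d-d_0$.
\item[(c)] The degree is $2$ if and only if $SZ=\Sigma Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\mathcal B=\mathcal P-UV$ with $U=(0;I_m;0)$ and $V=(B\ \ S\ \ 0)$. The solution of $\mathcal P(x;y;z)=Ug$ satisfies $y=ZT^{-1}Z^Tg$ and $x=-A^{-1}B^Ty$. Hence $\mathcal HU=UK$, where
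\[
K=I+(\Sigma-S)ZT^{-1}Z^T\qquad(K=I\text{ if }d=0).
\]
It follows that $p(\mathcal H)(\mathcal H-I)=-Up(K)V\mathcal P^{-1}$ for every polynomial $p$. Since $U$ is injective, $V\mathcal P^{-1}$ is surjective and $\mathcal H-I$ is singular, we get $\mu_{\mathcal H}(\lambda)=(\lambda-1)\mu_K(\lambda)$.

The matrix $K$ is the identity on $\mathrm{null}(Z^T)$, which has dimension $l\ge1$, and $Z^TK=MT^{-1}Z^T$. Let $q$ be the minimal polynomial of $MT^{-1}$; it has $k$ simple roots. Then $q$ divides $\mu_K$. Also $Z^Tq(K)=0$, so $(K-I)q(K)=0$. This gives the spectrum and (a). If $\mu_K=q$, then $q(1)=0$ and $K$ is diagonalizable. Its eigenvalue $1$ has multiplicity $l+d_0$, so $\rank(K-I)=d-d_0$, which is (b). Finally, $\mu_K$ is linear if and only if $K=I$, which is (c).
\end{proof}

\begin{remark}
After optimal scaling of $S$, the stationary iteration of \cite{ASB} has convergence factor $(\kappa_S-1)/(\kappa_S+1)$. Our bounds on $\kappa_S$ are therefore bounds on the speed of that iteration.
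\end{remark}

\section{Sparse choices of the matrix $S$}\label{s3}

It is convenient to put $t_0=\binom m2-\binom l2=\binom d2+ld$. In part (b) below, the use of widely graded diagonal scalings to separate the pivots of a matrix goes back to Fisher and Fuller \cite{FF}.

\begin{theorem}\label{upper}
For every problem \eqref{sys} the following hold.
\begin{itemize}
\item[(a)] There is an SPD matrix $S$ with $e(S)\le t_0$ and $\deg\mu_{\mathcal H}=2$.
\item[(b)] For $1\le k\le d$ there is a block diagonal SPD matrix $S$ with $e(S)\le t_k$ and exactly $k$ distinct reduced eigenvalues. For this choice $\deg\mu_{\mathcal H}\le k+2$.
\item[(c)] For $1\le r\le d$ there is an SPD matrix $S$ with $e(S)\le t_1-t_r$ and $\kappa_S\le\gamma\kappa_I^{1/r}$, where $\gamma$ depends only on $C$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) In this part we order $y$ so that the first $d$ rows of $\Sigma Z$ are independent. Let $J=\diag(0_d,I_l)$ and $W=(\Sigma-\eta J)Z$. For small $\eta>0$, the matrix $Z^TW$ is SPD and the first $d$ rows of $W$ are independent. Set
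\[
S=W(Z^TW)^{-1}W^T+\eta J .
\]
Then $SZ=W+\eta JZ=\Sigma Z$. The first term of $S$ has rank $d$ and an SPD leading $d\times d$ block, so the Schur complement of this block in $S$ is $\eta I_l$. Thus $S$ is SPD, and only the first $d$ columns of its Cholesky factor have off-diagonal nonzeros. Lemma \ref{minpol}(c) finishes this part.

(b) Partition $M$ into blocks of positive sizes $d_1,\dots,d_k$ attaining $t_k$. Let $M_1,\dots,M_k$ be the pivots of its block $LDL^T$ factorization; they are SPD. We look for
\[
S=\diag(\varepsilon^{-1}X_1,\dots,\varepsilon^{-k}X_k,I_l)
\]
with symmetric $X_i$ close to $M_i$. For each $i$,
\begin{equation}\label{pencil}
M-\varepsilon^iT=M-\varepsilon^iZ_2^TZ_2-\diag(\varepsilon^{i-1}X_1,\dots,\varepsilon^{i-k}X_k).
\end{equation}
Multiply block row $j$ by $\varepsilon^{j-i}$ for every $j>i$. The result is polynomial in $(\varepsilon,X)$. At $\varepsilon=0$, its first $i$ block rows are those of $M$, with $X_i$ subtracted in position $(i,i)$. Each later block row $j$ then contains only the diagonal block $-X_j$.

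Deleting block row and column $i$ thus leaves a matrix that is nonsingular near the point $(\varepsilon,X)=(0,M_1,\dots,M_k)$. Its Schur complement $\Psi_i(\varepsilon,X)$, of order $d_i$, is smooth near this point, and
\[
\Psi_i(0,X)=M_i-X_i .
\]
For $\varepsilon\ne0$, $\Psi_i$ is also the corresponding Schur complement in \eqref{pencil}, so it is symmetric. By the implicit function theorem on tuples of symmetric matrices, the system $\Psi_1=\dots=\Psi_k=0$ has an SPD solution for all small $\varepsilon>0$. Then \eqref{pencil} has nullity $d_i$ for each $i$, so the reduced eigenvalues are $\varepsilon,\varepsilon^2,\dots,\varepsilon^k$. Clearly $e(S)\le t_k$.

(c) Cholesky factorization with diagonal pivoting gives, after reordering, $M=LDL^T$. Here $L$ is unit lower triangular with $|L_{ij}|\le1$, and the diagonal of $D$ is nonincreasing with $D_{11}/D_{dd}\le\kappa(M,I)$. Split the indices into at most $r$ consecutive groups, in each of which the pivots vary by a factor at most $\rho=\kappa(M,I)^{1/r}$. Let $\widehat D$ replace each pivot by the largest one in its group.

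Write $L=L_1L_2$, where $L_2$ is the block diagonal part of $L$, and put $\widehat M=L_1\widehat DL_1^T$. Since $\widehat D$ commutes with $L_2$, we have $\kappa(M,\widehat M)\le\rho\,\kappa(L_2L_2^T,I)$, and the last factor is bounded in terms of $d$. Take $S=\diag(\widehat M,\eta I_l)$ with $\eta>0$ so small that $\widehat M\preceq T\preceq2\widehat M$. As $\kappa(M,I)\le\kappa_I\,\kappa(Z^TZ,I)$, the bound on $\kappa_S$ follows. The matrix $L_1$ is block unit triangular with at most $r$ blocks, so $e(S)\le t_1-t_r$.
\end{proof}

\begin{remark}
The reduced eigenvalues in (b) are far apart, and their exact coincidence within each group will be lost under rounding. The purpose of this construction is to show that the lower bounds below are attained.
\end{remark}

\section{Lower bounds}\label{s4}

We first need three lemmas. For a positive vector $\omega$, let $[\omega,2\omega]$ be the box of all $\omega'$ with $\omega_i\le\omega_i'\le2\omega_i$. The first lemma refines the counting argument by algebraic dependence that is familiar from matrix rigidity \cite{V77}. It places no restriction on the number $w$.

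\begin{lemma}\label{weights}
Let $F(\theta,\omega)$ be a rational map of $\theta\in\R^a$ and $\omega\in\R^w$ with values in $\R^b$, where $a<b$. For almost every $\xi\in\R^b$ there is $\delta>0$ with the following property. Whenever $\omega>0$ and $F$ is defined on $\{\theta\}\times[\omega,2\omega]$, some $\omega'\in[\omega,2\omega]$ satisfies $\|F(\theta,\omega')-\xi\|\ge\delta$.
\end{lemma}

\begin{proof}
The field $\R(\theta,\omega)$ has transcendence degree $a$ over $\R(\omega)$. Hence the $b$ components of $F$ are algebraically dependent over $\R(\omega)$. After clearing denominators, we obtain a polynomial
\[
f(\xi,\omega)=\sum_{\alpha\in\Lambda}f_\alpha(\xi)\,\omega^\alpha,\qquad \Lambda\ne\emptyset,\quad f_\alpha\not\equiv0,
\]
such that $f(F(\theta,\omega),\omega)=0$ wherever $F$ is defined. For almost every $\xi$, the number $\sigma=\min_\alpha|f_\alpha(\xi)|$ is positive. Fix such a $\xi$.

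By the equivalence of norms on $\R^\Lambda$, there is $c_1>0$ such that
\[
\max_{u\in[1,2]^w}\Big|\sum_\alpha\beta_\alpha u^\alpha\Big|\ge c_1\sum_\alpha|\beta_\alpha|\qquad\text{for all }\beta\in\R^\Lambda .
\]
Taking $\beta_\alpha=f_\alpha(\xi)\omega^\alpha$, we find $\omega'\in[\omega,2\omega]$ with $|f(\xi,\omega')|\ge c_1\sigma\sum_\alpha\omega^\alpha$. On the other hand, there is $c_2>0$, independent of $\omega$, such that
\[
|f(\xi,\omega')-f(\xi',\omega')|\le c_2\|\xi-\xi'\|\sum_\alpha\omega^\alpha\qquad\text{if }\|\xi-\xi'\|\le1 .
\]
For $\xi'=F(\theta,\omega')$ we have $f(\xi',\omega')=0$. So $\delta=\min\{1,c_1\sigma/c_2\}$ has the required property.
\end{proof}

For $1\le r\le d$, fix positive block sizes $h_1,\dots,h_r$ attaining $t_r$. For an SPD matrix $M'$ of order $d$, let $\mathcal L(M')$ be the block unit lower triangular factor in its block $LDL^T$ factorization. This factor is a rational function of $M'$ and has $t_1-t_r$ free entries. For a matrix $L$ of the same shape and $\tau\ge1$, put
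\begin{equation}\label{hard}
M_\tau=LD_\tau L^T,\qquad D_\tau=\diag(\tau^{r-1}I_{h_1},\tau^{r-2}I_{h_2},\dots,I_{h_r}).
\end{equation}

\begin{lemma}\label{stable}
If $M'$ is SPD and $\kappa(M',M_\tau)\le\rho$, then $\|\mathcal L(M')-L\|\le r^2\|L\|\sqrt{\rho/\tau}$.
\end{lemma}

\begin{proof}
After scaling, $M'=LD_\tau^{1/2}HD_\tau^{1/2}L^T$ with $I\preceq H\preceq\rho I$. In the block factorization $H=\widetilde L\widetilde D\widetilde L^T$ we have $\widetilde D\succeq I$, so $\|\widetilde L\|\le\sqrt\rho$. By uniqueness of the factorization, $\mathcal L(M')=LD_\tau^{1/2}\widetilde LD_\tau^{-1/2}$. For $i>j$, the $(i,j)$ block of $D_\tau^{1/2}\widetilde LD_\tau^{-1/2}$ is $\tau^{-(i-j)/2}\widetilde L_{ij}$, whose norm is at most $\sqrt{\rho/\tau}$.
\end{proof}

The matrix $\mathcal H$ is not normal, and we have no control over its eigenvectors as $S$ varies. The third lemma needs none. The choice of signs in its proof is Bang's \cite{Bang}.

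\begin{lemma}\label{stag}
For $k\ge1$ and $0<\varepsilon<1$ there is $\rho>1$ with the following property. If a real matrix $H$ has positive eigenvalues $\lambda_0,\dots,\lambda_k$ with $\lambda_i\ge\rho\lambda_{i-1}$, then there is a real vector $\mathbf b\ne0$ such that $\|p(H)\mathbf b\|\ge(1-\varepsilon)\|\mathbf b\|$ whenever $\deg p\le k$ and $p(0)=1$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives $1=\sum_iu_ip(\lambda_i)$, where $u_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. As $\rho\to\infty$, we have $u_0=1+O(1/\rho)$ and $u_i=O(1/\rho)$ for $i\ge1$, with constants depending only on $k$.

Let $v_0,\dots,v_k$ be real unit eigenvectors and $\eta=\rho^{-1/2}$. Choose signs $\sigma_i$ that maximize the norm of $\phi=v_0+\eta\sum_{i=1}^k\sigma_iv_i$. From $\|\phi-2\eta\sigma_iv_i\|\le\|\phi\|$ we get $|\phi^Tv_i|\ge\eta$ for $i\ge1$. Also $\|\phi\|\le1+k\eta$ and $\phi^Tv_0\ge1-k\eta$. The vector $\mathbf b=\sum_{i=0}^ku_iv_i/(\phi^Tv_i)$ therefore satisfies $\|\mathbf b\|\le1+O(\eta)$ and $\phi^Tp(H)\mathbf b=1$. Hence
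\[
\frac{\|p(H)\mathbf b\|}{\|\mathbf b\|}\ge\frac1{\|\phi\|\,\|\mathbf b\|}\ge1-O(\eta).\qedhere
\]
\end{proof}

We can now prove the main lower bound. For a given $C$, consider the problem with
\begin{equation}\label{problem}
A=I_m,\qquad B=\big(\diag(M_\tau,0_l)+C^TC\big)^{1/2}.
\end{equation}
Since $Z=(I_d;Z_2)$, the matrix $B$ is nonsingular and $M=M_\tau$. In particular $\kappa_I=O(\tau^{r-1})$.

\begin{theorem}\label{main}
Let $C$ have full row rank and let $1\le k<r\le d$. For almost every $L$ in \eqref{hard} there is $c\in(0,1)$ such that the following holds for \eqref{problem} whenever $\tau>1/c$. Every SPD matrix $S$ with
\[
e(S)<t_k-t_r
\]
has reduced eigenvalues $\lambda_1,\dots,\lambda_{k+1}$ with $\lambda_{i+1}\ge c\tau\lambda_i$ for $i=1,\dots,k$.
\end{theorem}

\begin{proof}
We first parametrize the SPD matrices $M'$ for which $T^{-1}M'$ has $j\le k$ distinct eigenvalues $\lambda_1<\dots<\lambda_j$, with multiplicities $d_1,\dots,d_j$. For a matrix $Y$ of full column rank, let
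\[
T_Y=T-TY(Y^TTY)^{-1}Y^TT,\qquad\text{so that}\qquad v^TT_Yv=\min_u\,(v-Yu)^TT(v-Yu).
\]
We put $T_Y=T$ if $Y$ is empty. This is the shorted operator \cite{An}; it is monotone and homogeneous in $T$. If the columns of $Y_i$ span the sum of the first $i$ eigenspaces, then expansion in a $T$-orthonormal eigenbasis gives
\begin{equation}\label{phi}
M'=\sum_{i=1}^j\nu_i\,T_{Y_{i-1}},\qquad \nu_1=\lambda_1,\quad\nu_i=\lambda_i-\lambda_{i-1}\ \ (i\ge2).
\end{equation}
Apply Gaussian elimination with row pivoting to the eigenvector matrix. It shows that $Y_i$ can be taken as the first $i$ block columns of $\Pi G$, where $\Pi$ is a permutation and $G$ is block unit lower triangular with block sizes $d_1,\dots,d_j$. The matrix $G$ has $t_1-\sum_i\binom{d_i}2\le t_1-t_k$ free entries.

Next write $S=L_S\diag(s)L_S^T$, where $s>0$ and $L_S$ is a row permutation of a unit lower triangular matrix with $e(S)$ off-diagonal nonzeros. The two permutations, the pattern of $L_S$ and the multiplicities make up the \emph{type} of the pair $(S,M')$. For a fixed type, the right-hand side of \eqref{phi}, with $T=Z^TSZ$, is a rational map $\Phi(\theta,\omega)$. Here $\theta$ lists the free entries of $L_S$ and $G$, and $\omega=(s,\nu)$. This map is defined and SPD for $\omega>0$, and
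\begin{equation}\label{double}
\Phi(\theta,\omega)\preceq\Phi(\theta,\omega')\preceq4\,\Phi(\theta,\omega)\qquad\text{for }\omega'\in[\omega,2\omega].
\end{equation}
If $e(S)<t_k-t_r$, then $\theta$ has fewer than $t_1-t_r$ entries. So Lemma \ref{weights} applies to $F=\mathcal L\circ\Phi$. There are finitely many types. Hence, for almost every $L$, the conclusion of that lemma holds at $\xi=L$ for all types with a single $\delta>0$, which we may measure in the matrix 2-norm. Choose $c\in(0,1)$ with $2r^2\|L\|\sqrt c<\delta$.

Now let $e(S)<t_k-t_r$ and $\rho=c\tau>1$. Let $\lambda_1$ be the smallest reduced eigenvalue, and let $\lambda_{i+1}$ be the smallest one that is at least $\rho\lambda_i$. Suppose that this process stops after $j\le k$ terms. Then the intervals $[\lambda_i,\rho\lambda_i)$ cover the reduced eigenvalues. Replace each eigenvalue by the left endpoint of its interval and keep the eigenvectors. This gives a matrix $M'=\Phi(\theta,\omega)$ with $M'\preceq M_\tau\preceq\rho M'$. By \eqref{double} and Lemma \ref{stable},
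\[
\|F(\theta,\omega')-L\|\le r^2\|L\|\sqrt{4\rho/\tau}<\delta\qquad\text{for all }\omega'\in[\omega,2\omega].
\]
This contradicts the choice of $\delta$.
\end{proof}

\begin{corollary}\label{stagcor}
For every $C$ of full row rank and every $\varepsilon\in(0,1)$ there are $A$ and $B$ with the following property. If $k\ge1$ and $S$ is SPD with $e(S)<t_k$, then there are at least $k+1$ distinct reduced eigenvalues. Moreover, for some $\mathbf b\ne0$, depending on $S$ and $k$, the GMRES residual after $k$ steps has norm at least $(1-\varepsilon)\|\mathbf b\|$.
\end{corollary}

\begin{proof}
Only $k<d$ can occur. Apply Theorem \ref{main} with $r=d$ and one matrix $L$ that serves for all these $k$. Then take $\tau$ large enough for Lemma \ref{stag} to apply to $\mathcal H$.
\end{proof}

On this problem, if $k$ steps bring the relative residual below $1-\varepsilon$ for every right-hand side, then
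\[
k\,\big(2e(S)+d\big)\ge d^2 .
\]
The solves with $S$ therefore cost at least as much in total as one solve with a dense factorization of order $d$.

\begin{corollary}\label{condcor}
Fix $C$, let $1\le r<d$, and let $t_1-t_r\le e<t_1-t_{r+1}$. As $\kappa\to\infty$,
\[
\sup_{A,B:\ \kappa_I\le\kappa}\ \ \inf_{S\text{ SPD}:\ e(S)\le e}\kappa_S=\Theta(\kappa^{1/r}),
\]
with constants depending on $C$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper}(c). For the lower bound, use Theorem \ref{main} with $k=1$, with $r+1$ in place of $r$, and with $\tau$ a suitable constant multiple of $\kappa^{1/r}$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{main} is not tied to Cholesky factors. It applies equally if the nonzeros are counted in a triangular factor of $S^{-1}$. If $S$ itself has $e'$ nonzeros below the diagonal, we may put these and the at most $2e'$ diagonal entries in their rows and columns into $\theta$, and the other diagonal entries into $\omega$. Corollary \ref{stagcor} then holds under the condition $3e'<t_k$, while the matrix in Theorem \ref{upper}(b) has $e'\le t_k$.
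\end{remark}

Lemma \ref{minpol}(a) leaves an uncertainty of one step in the termination count. We now remove it for two-step termination, and for every count when $l$ is large enough. Given $m$ and $l$, let $e_j^*$ be the least $e$ such that every problem \eqref{sys}, with any $n\ge m$, admits an SPD matrix $S$ with $e(S)\le e$ and $\deg\mu_{\mathcal H}\le j$.

\begin{theorem}\label{exact}
We have $e_2^*=\binom m2-\binom l2$, and $t_{k+1}\le e_{k+2}^*\le t_k$ for $k\ge1$. If $l\ge(1+1/k)(d-1)$, in particular if $3l\ge2m$, then $e_{k+2}^*=t_k$.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives $e^*_{k+2}\le t_k$ for all $k\ge0$. Corollary \ref{stagcor} and Lemma \ref{minpol}(a) give $e^*_{k+2}\ge t_{k+1}$. It remains to prove $e_{k+2}^*\ge t_k$ when $k=0$, and when $k\ge1$ and $l\ge(1+1/k)(d-1)$.

Take $C=(0\ \ I_l)$ and $Z=(I_d;0)$. Let $M_\tau$ be as in \eqref{hard} with $r=d$, and let $\Xi\in\R^{l\times d}$. By choosing a large trailing block we obtain an SPD matrix $\Sigma$ with $\Sigma Z=(M_\tau;\Xi)$. Put $A=I$ and $B=\Sigma^{1/2}$.

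Suppose that $e(S)<t_k$ and $\deg\mu_{\mathcal H}\le k+2$, and write $SZ=(T;X)$. By Lemma \ref{minpol}, the multiplicities of the reduced eigenvalues can be listed as $d_0,\dots,d_k\ge0$ in such a way that
\[
\rank(\Xi-X)\le d-d_0 .
\]
Indeed, we take $d_0=0$ if there are at most $k$ distinct values, and use part (b) of that lemma otherwise. Thus $\Xi-X=W_1(I\ \ W_2)\Pi'$, where $\Pi'$ is a permutation, $W_1$ is $l\times(d-d_0)$ and $W_2$ is $(d-d_0)\times d_0$. These two matrices have $ld-d_0(l-d+d_0)$ entries together.

Write $S=\sum_jg_jg_j^T$, where the $g_j$ are the columns of the permuted Cholesky factor. Columns whose first $d$ entries vanish do not contribute to $SZ$. Each other column can be written as $\pm(s_j^{1/2}u_j;\,s_j^{-1/2}v_j)$, with $s_j>0$ and one entry of $u_j\in\R^d$ equal to $1$. Then
\[
T=\sum_js_ju_ju_j^T,\qquad X=\sum_jv_ju_j^T .
\]
The point of this scaling is that $X$ does not depend on the weights $s_j$. Apart from the normalized entries, the $u_j$ and $v_j$ have at most $e(S)$ nonzeros.

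Represent $M_\tau=\Phi(\theta,\omega)$ by \eqref{phi}, with this expression for $T$ and with $\omega=(s,\nu)$. Here $\theta$ lists the free entries of the $u_j$, the $v_j$, $G$, $W_1$ and $W_2$. Consider the rational map
\[
F(\theta,\omega)=\big(\mathcal L(\Phi(\theta,\omega)),\ X+W_1(I\ \ W_2)\Pi'\big),
\]
which has $t_1+ld$ components. The length of $\theta$ is at most $e(S)+t_1+ld-\Gamma$, where
\[
\Gamma=\sum_{i=0}^k\binom{d_i}2+d_0(l-d+d_0).
\]
We claim that $\Gamma\ge t_k$. If $k=0$, then $d_0=d$ and $\Gamma=t_0$. If $k\ge1$ and $d_0=0$, the claim is the definition of $t_k$. Otherwise let $d_1$ be the smallest of $d_1,\dots,d_k$. The assumption on $l$ gives $d_1\le(d-d_0)/k\le l-d+d_0$, and so
\[
\Gamma\ge\binom{d_0+d_1}2+\sum_{i=2}^k\binom{d_i}2\ge t_k .
\]

Hence Lemma \ref{weights} applies to each of the finitely many maps $F$ that can arise. This list of maps does not depend on $L$, $\Xi$ or $\tau$. Choose $\xi=(L,\Xi)$ and $\delta$ to serve for all of them. On the box $[\omega,2\omega]$, the matrix $T$ stays SPD, \eqref{double} holds, and the second part of $F$ equals $\Xi$. By Lemma \ref{stable}, the first part stays within $2d^2\|L\|\tau^{-1/2}$ of $L$. For large $\tau$ this contradicts Lemma \ref{weights}, so no such $S$ exists.
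\end{proof}

\section{Sparse problems}\label{s5}

The matrix $B$ in \eqref{problem} is dense. At both ends of the range of $k$, sparse data suffice. We use the theorem of Valiant \cite{V76} on superconcentrators: for every $d$ there is a directed acyclic graph with $d$ inputs, $d$ outputs and $O(d)$ edges in which, for each $h$, any $h$ inputs can be joined to any $h$ outputs by vertex-disjoint paths. The maximum weight basis in the proof is borrowed from interior point methods \cite{MOT}.

\begin{theorem}\label{sparse}
Let $C$ have full row rank and $2\le r\le d$. There are matrices $A_\tau$ and $B$ with $O(m)$ nonzeros and $\kappa_I=O(\tau^{r-1})$, and a constant $c>0$, such that the following hold for all large $\tau$.
\begin{itemize}
\item[(a)] Every SPD matrix $S$ with $e(S)<t_1-t_r$ has $\kappa_S\ge c\tau$.
\item[(b)] If $r=d$, then for every diagonal SPD matrix $S$ the ratio of any two consecutive reduced eigenvalues is at least $c\tau$.
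\end{itemize}
The constant in $O(m)$ is absolute; the other constants may depend on $C$.
\end{theorem}

\begin{proof}
Take a superconcentrator. By inserting binary trees we may assume that all in-degrees are at most two. Let $N_{uv}$ be a weight on the edge from $v$ to $u$, and zero if there is no such edge. Let $V\in\R^{d\times d}$ be the submatrix of $(I-N)^{-1}$ with rows at the outputs and columns at the inputs. Write $Z^T=(z_1,\dots,z_m)$. We choose the weights so that
\begin{itemize}
\item[$(*)$] for each $h$, the first $h$ columns of $V$ complete any $d-h$ independent vectors $z_i$ to a basis of $\R^d$.
\end{itemize}
Each of these finitely many conditions asks that a polynomial in the weights does not vanish. To see that the polynomial is nonzero, complete the given $z_i$ to a basis by $h$ coordinate vectors. Put weight $1$ on disjoint paths from the first $h$ inputs to the corresponding outputs, and weight $0$ elsewhere. Then the first $h$ columns of $V$ are these coordinate vectors. Generic weights therefore satisfy $(*)$.

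Let $\Delta$ be diagonal, equal to $D_\tau$ on the inputs and to $1$ elsewhere, and let $B_0$ select the outputs. The matrices
\[
A_\tau=\diag\big((I-N)^T\Delta^{-1}(I-N),I_l\big),\qquad B=\diag(B_0,I_l)
\]
have $O(m)$ nonzeros. Moreover, $M-VD_\tau V^T$ is positive semidefinite and independent of $\tau$. Hence $VD_\tau V^T\preceq M\preceq\gamma VD_\tau V^T$. Here and below, $\gamma$ denotes constants independent of $\tau$ and $S$.

(a) Write $S=\sum_jg_jg_j^T$ as before and put $w_j=V^{-1}Z^Tg_j$. After scaling $S$,
\[
D_\tau\preceq\sum_jw_jw_j^T\preceq\gamma\kappa_SD_\tau .
\]
Let $h=h_1+\dots+h_i$ with $i<r$, and call $g_j$ short if it has at most $d-h$ nonzeros. For a short column, $Z^Tg_j$ lies in the span of $d-h$ independent vectors among $z_1,\dots,z_m$. By $(*)$, $\|w_j\|$ is then at most $\gamma$ times the norm of its last $d-h$ entries. Taking the trace of the trailing block in the upper bound gives
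\[
\sum_{g_j\text{ short}}\|w_j\|^2\le\gamma\kappa_S\tau^{r-i-1}.
\]
If $\kappa_S<c\tau$ with $c$ small, this is less than $\tau^{r-i}$. Then at least $h$ columns are not short. Otherwise some unit vector supported on the first $h$ coordinates would be orthogonal to all their $w_j$, and it would violate the lower bound above. So for each $i<r$, at least $h$ columns have $d-h$ or more off-diagonal nonzeros. Consequently
\[
e(S)\ge\sum_ih_i(d-h_1-\dots-h_i)=t_1-t_r .
\]

(b) Let $S=\diag(s)$, so that $T=\sum_is_iz_iz_i^T$. Go through the $z_i$ in order of decreasing $s_i$, and keep each one that is independent of those already kept. Let $W$ contain the kept vectors in order of increasing weight, and let $\Omega$ be the diagonal matrix of their weights. A discarded $z_i$ is a combination of kept vectors of weight at least $s_i$, with coefficients from a finite set. Hence $W\Omega W^T\preceq T\preceq\gamma W\Omega W^T$.

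By $(*)$, all leading principal minors of $W^{-1}V$ are nonzero. So $W^{-1}V=L_WU_W$ with $L_W$ lower and $U_W$ upper triangular. Up to constant factors, the reduced eigenvalues are the squared singular values of
\[
\Omega^{-1/2}W^{-1}VD_\tau^{1/2}=\big(\Omega^{-1/2}L_W\Omega^{1/2}\big)\big(\Omega^{-1/2}D_\tau^{1/2}\big)\big(D_\tau^{-1/2}U_WD_\tau^{1/2}\big).
\]
The outer factors and their inverses are uniformly bounded, because $\Omega$ is nondecreasing, $D_\tau$ is decreasing, and there are finitely many $W$. Thus the reduced eigenvalues agree up to constant factors with the numbers $\tau^{d-i}/\Omega_{ii}$, whose consecutive ratios are at least $\tau$.
\end{proof}

By part (b) and Lemma \ref{stag}, there are sparse problems on which every diagonal $S$, including both choices made in \cite{ASB}, lets GMRES almost stagnate for $d-1$ steps on some right-hand side. The first two test problems of \cite{ASB} behave very differently, and Lemma \ref{minpol} explains why.

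\begin{example}
In \cite[Example 1]{ASB} the matrix $C$ is square, so $d=0$. Every SPD matrix $S$ then gives termination in two steps. The two iterations observed there with $S=I$ thus carry no information on how well $I$ approximates $\Sigma$.
\end{example}

\begin{example}
The problem in \cite[Example 2]{ASB}, also used in \cite{BBMH,HM,XL}, has
\[
A=\diag(A_1,D_2,D_3),\qquad B=(E\ \ {-I}\ \ I),\qquad C=E^T,
\]
with $D_2$ and $D_3$ diagonal. For $S=I$ and a random solution, \cite{BBMH} reports 66 to 117 iterations of an inexact version of $\mathcal P$. However,
\[
\Sigma=C^TA_1^{-1}C+D_2^{-1}+D_3^{-1}.
\]
The diagonal matrix $S=D_2^{-1}+D_3^{-1}$ therefore satisfies $SZ=\Sigma Z$. With this choice and exact solves, GMRES terminates in two steps for every right-hand side and every problem size.
\end{example}

\section{Conclusions}\label{s6}

We have determined how far the exact Schur complement in the preconditioner \eqref{prec} can be thinned out in the worst case. Two-step termination needs $\binom m2-\binom l2$ off-diagonal entries in the Cholesky factor of $S$, and $k$ distinct reduced eigenvalues need $t_k$. Reducing the condition number to the order of its $r$th root needs $t_1-t_r$. Two questions remain open. The first is the exact value of $e^*_{k+2}$, between $t_{k+1}$ and $t_k$, when $l<(1+1/k)(d-1)$. The second is whether the threshold $t_k$ persists for $1<k<d-1$ when $A$ and $B$ have only $O(m)$ nonzeros.

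\begin{thebibliography}{99}

\bibitem{An} W.N. Anderson, Jr., Shorted operators, SIAM J. Appl. Math. 20 (1971) 520--525.

\bibitem{ANS} H. Aslani, M. Najafi Kalyani, D.K. Salkuyeh, A parameterized block LU preconditioning for double saddle point problems, arXiv:2609.12615, 2026.

\bibitem{ASB} H. Aslani, D.K. Salkuyeh, F.P.A. Beik, On the preconditioning of three-by-three block saddle point problems, arXiv:2003.10522, 2020.

\bibitem{BBMH} F. Balani Bakrani, L. Bergamaschi, \'A. Mart\'inez, M. Hajarian, Some preconditioning techniques for a class of double saddle point problems, Numer. Linear Algebra Appl. 31 (2024) e2551; arXiv:2307.00525.

\bibitem{Bang} T. Bang, A solution of the ``plank problem'', Proc. Amer. Math. Soc. 2 (1951) 990--993.

\bibitem{DGSW} H.S. Dollar, N.I.M. Gould, W.H.A. Schilders, A.J. Wathen, Implicit-factorization preconditioning and iterative solvers for regularized saddle-point systems, SIAM J. Matrix Anal. Appl. 28 (2006) 170--189.

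\bibitem{FF} M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417--425.

\bibitem{GR} A. Greenbaum, G.H. Rodrigue, Optimal preconditioners of a given sparsity pattern, BIT 29 (1989) 610--634.

\bibitem{HM} N. Huang, C.-F. Ma, Spectral analysis of the preconditioned system for the $3\times3$ block saddle point problem, Numer. Algor. 81 (2019) 421--444.

\bibitem{KGW} C. Keller, N.I.M. Gould, A.J. Wathen, Constraint preconditioning for indefinite linear systems, SIAM J. Matrix Anal. Appl. 21 (2000) 1300--1317.

\bibitem{MOT} R.D.C. Monteiro, J.W. O'Neal, T. Tsuchiya, Uniform boundedness of a preconditioned normal matrix used in interior-point methods, SIAM J. Optim. 15 (2004) 96--100.

\bibitem{V76} L.G. Valiant, Graph-theoretic properties in computational complexity, J. Comput. System Sci. 13 (1976) 278--285.

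\bibitem{V77} L.G. Valiant, Graph-theoretic arguments in low-level complexity, in: Mathematical Foundations of Computer Science 1977, Lecture Notes in Comput. Sci. 53, Springer, 1977, 162--176.

\bibitem{XL} X. Xie, H.-B. Li, A note on preconditioning for the $3\times3$ block saddle point problem, Comput. Math. Appl. 79 (2020) 3289--3296.

\end{thebibliography}
\end{document}
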